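# Riemannian Levenberg-Marquardt Method with Sharp Data-Independent Bounds on Path Length and Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the iterates of the Riemannian Levenberg-Marquardt (RLM) method of Adachi, Okuno and Takeda can travel. For polynomial residuals of degree $d$ on an $n$-dimensional semialgebraic manifold, we give two bounds that depend neither on the coefficients, nor on the number of residuals, nor on the starting point. The steps taken from a ball of radius $r$ have total length $O(d^{n-1}r+d^n/\sqrt{\mu_{\min}})$, and both terms are attained. The first $K$ iterations cover a length $O(d^{n-1/2}\sqrt{K\log(2d)/\mu_{\min}})$ even when the iterates diverge, and this is attained up to the logarithm. The squared residual norm is, up to a constant factor, the smallest monotone damping rule that admits a bound of the first kind. We apply the results to iteration complexity, CP decomposition and low-rank matrix completion.

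## 1 Introduction

Many models in data analysis, such as matrices of fixed rank and sums of rank-one tensors, are parametrized by Riemannian manifolds. Fitting them to data leads to the problem

$$
\underset{x\in\mathcal M}{\text{minimize}}\quad f(x):=\tfrac12\|F(x)\|^2, \tag{1.1}
$$

where $\mathcal M$ is a connected $n$-dimensional Riemannian manifold and $F:\mathcal M\to\mathbb R^m$. In the CP decomposition of tensors [11] and in low-rank matrix completion [25], $\mathcal M$ is semialgebraic, $F$ is polynomial, and the data enter only through the coefficients of $F$.

In Euclidean spaces, a standard tool for (1.1) is the Levenberg-Marquardt (LM) method, which regularizes the Gauss-Newton subproblem by a damping parameter. Yamashita and Fukushima [27] chose this parameter as $\|F(x_k)\|^2$ and obtained quadratic convergence under a local error bound. Fan and Yuan [13] showed that every power $\|F(x_k)\|^\delta$ with $1\le\delta\le2$ does equally well. Global complexity was studied in [24, 8], among others.

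Adachi, Okuno and Takeda [2] carried the adaptive rule $\lambda_k=\mu_k\|F(x_k)\|^2$, $\mu_k\ge\mu_{\min}$, of [8] over to manifolds. For this RLM method, they proved an $O(\epsilon^{-3}\log\epsilon^{-1})$ complexity bound and local rates under an error bound. Baran and Bergmann [5] recently extended the method to robust and constrained problems. The constants in these analyses depend on the instance through Lipschitz constants, initial residuals or error-bound moduli.

The RLM method has a further feature: its iterates do not change when $F$ is multiplied by a constant. This makes the following question meaningful. *How far can the RLM iterates travel, and how fast, if the data are chosen as badly as possible?* In this paper, we show that the answer is finite and determine its order.

### 1.1 Our contribution

Let $F$ be a polynomial map of degree at most $d$, and let $\mu:=\mu_{\min}$.

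1. **Path length.** The accepted steps that start in a ball of radius $r$ have total length
$$O\big(d^{n-1}r+d^n/\sqrt\mu\big)$$
(Theorem 1). On $\mathbb R^n$, this is the exact worst-case order for all $r$ and $\mu$ (Theorem 3).

2. **Speed.** The steps accepted in the first $K$ iterations have total length
$$O\big(d^{\,n-1/2}\sqrt{K\log(2d)/\mu}\big)$$
(Theorem 2). The iterates need not be bounded. On $\mathbb R^n$, the length $\frac16\lfloor d/3\rfloor^{n-1/2}\sqrt{K/\mu}$ is reached for all large $K$ (Theorem 4), so the exponent $n-\frac12$ is exact.

3. **The role of the damping.** A rule $\lambda_k=\mu_k\,\omega(\|F(x_k)\|)$ with nondecreasing $\omega$ admits a data-independent length bound on balls if and only if $\inf_t\omega(t)/t^2>0$ (Theorem 5). Among the powers $\|F\|^\delta$, only $\delta=2$ qualifies.

4. **Applications.** On compact manifolds, the test $\|s_k\|\le\epsilon$ on the step is met within $O(d^n/\epsilon)$ iterations for all data. In CP decomposition and matrix completion, the iterates grow at most like $\sqrt k$, and a $2\times2$ completion problem has exactly this growth.

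The constants in the upper bounds depend on $\mathcal M$, and hence on $n$. They do not depend on $F$, $m$ or $x_0$.

We next compare these results with the closest work known to us.

- D'Acunto and Kurdyka [12] proved that continuous gradient trajectories of a polynomial have length $O(d^{n-1}r)$ in a ball of radius $r$. We borrow their idea of comparing a trajectory with a valley line, or *talweg*; see also [19]. Their bound does not carry over to the RLM method. Theorem 3 shows that the extra term $d^n/\sqrt\mu$ is needed even for $m=1$, where every step is a gradient step.
- Łojasiewicz inequalities yield convergence of descent methods [1], and of LM methods whose damping exponent is small enough for the instance [3] or whose damping stays away from zero [4]. Josz [18] obtained length bounds for the gradient method that are uniform in the starting point and in small step sizes. These results concern one fixed objective function.
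- Gupta, Balakrishnan and Ramdas [15] bounded the path length of gradient descent under convexity or Polyak-Łojasiewicz type conditions. We impose no such condition.

We know of no earlier data-independent bound on the length or the speed of an LM method.

### 1.2 Organization of the paper

Section 2 recalls the method and relates its steps to the decrease of $\log\|F\|$. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 gives applications, and Section 6 concludes.

### 1.3 Notations and terminologies

We write $J(x):T_x\mathcal M\to\mathbb R^m$ for the differential of $F$, $J(x)^*$ for its adjoint, and $R$ for the retraction. On $\mathbb R^n$, we take $R_x(s)=x+s$. Balls are open. The symbol $|E|$ denotes the Lebesgue measure of $E\subset\mathbb R$.

We use basic semialgebraic geometry freely [9], together with four known facts.

- **(F1)** [6, Theorem 1.1] Fix a real algebraic set of dimension $n$ and an integer $s$. On this set, the realizations of the sign conditions of $s$ polynomials of degree at most $D$ have $O(D^n)$ connected components in total.
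- **(F2)** Bézout's inequality [16]. Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Then $\deg(V\cap W)\le\deg V\cdot\deg W$.
- **(F3)** Crofton's formula [23]. A piecewise $C^1$ curve $\alpha$ in the unit sphere of $\mathbb R^m$ has length $\pi\,\mathbb E\,\#\{t:\langle\xi,\alpha(t)\rangle=0\}$, where $\xi$ is uniform on that sphere.
- **(F4)** [20], [10, Section 7.2] There is an absolute constant $c_0\ge1$ such that $|\{\sigma\in\mathbb R:|q'(\sigma)/q(\sigma)|>\epsilon\}|\le c_0\deg q/\epsilon$ for every nonzero real polynomial $q$ and every $\epsilon>0$.

## 2 The Riemannian Levenberg-Marquardt method

### 2.1 The algorithm

Let $J_k:=J(x_k)$ and $\theta^k(s):=\|F(x_k)+J_ks\|^2+\lambda_k\|s\|^2$. The minimizer $s_k$ of $\theta^k$ on $T_{x_k}\mathcal M$ solves

$$
(J_k^*J_k+\lambda_kI)s_k=-J_k^*F(x_k)=-\operatorname{grad}f(x_k). \tag{2.1}
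$$

**Algorithm 1** (RLM method [2]). Choose $x_0\in\mathcal M$, $\eta\in(0,1)$, $\beta>1$ and $\mu=\mu_{\min}>0$, and set $\mu_0=\mu$. While $\operatorname{grad}f(x_k)\ne0$, repeat the following.

1. Set $\lambda_k=\mu_k\|F(x_k)\|^2$, solve (2.1), and compute
$$\rho_k=\frac{f(x_k)-f(R_{x_k}(s_k))}{\frac12(\theta^k(0)-\theta^k(s_k))}.$$
2. If $\rho_k\ge\eta$, set $x_{k+1}=R_{x_k}(s_k)$, and set either $\mu_{k+1}=\mu_k$ or $\mu_{k+1}=\max\{\mu,\mu_k/\beta\}$.
3. Otherwise, set $x_{k+1}=x_k$ and $\mu_{k+1}=\beta\mu_k$.

In [2], a flag selects the update in step 2. All our results hold for both choices.

Let $\mathcal S:=\{k:\rho_k\ge\eta\}$ be the set of successful iterations. For a set $B$ and an integer $K$, we study

$$
L(B):=\sum_{k\in\mathcal S,\ x_k\in B}\|s_k\|,\qquad L_K:=\sum_{k\in\mathcal S,\ k<K}\|s_k\|.
$$

### 2.2 Steps and the logarithm of the residual

Where $F\ne0$, put $\ell:=\log\|F\|$ and $u:=F/\|F\|$. For $\nu>0$, define a metric with norm $|\cdot|_\nu$ by

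$$
\langle v,w\rangle_\nu:=\nu\langle v,w\rangle+\langle \mathrm du[v],\mathrm du[w]\rangle .
$$

Let

$$
h(x):=\inf\{|v|_\mu : v\in T_x\mathcal M,\ \mathrm d\ell[v]=1\}\in(0,\infty].
$$

Thus $1/h$ is the dual norm of $\mathrm d\ell$, and it is continuous. Finally, let

$$\tau_k:=\frac{\theta^k(0)-\theta^k(s_k)}{\|F(x_k)\|^2}.$$

**Lemma 1.** *We have $0<\tau_k<1$ and*

$$
\sqrt\mu\,\|s_k\|\le\sqrt{\mu_k}\,\|s_k\|\le\min\{\tfrac12,\sqrt{\tau_k}\},\qquad \sqrt\mu\,\|s_k\|\le\tau_k\,h(x_k). \tag{2.2}
$$

*Moreover, with the convention $\log0=-\infty$,*

$$
\ell(x_k)-\ell(x_{k+1})\ge\tfrac\eta2\tau_k\qquad(k\in\mathcal S). \tag{2.3}
$$

*Proof.* Drop the index $k$, and set $\nu:=\lambda/\|F\|^2\ge\mu$. The decomposition $Jv/\|F\|=\mathrm d\ell[v]\,u+\mathrm du[v]$ is orthogonal. Hence (2.1) reads

$$
\langle s,v\rangle_\nu=-(1+\mathrm d\ell[s])\,\mathrm d\ell[v]\qquad\text{for all }v.
$$

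By (2.1), we also have $\theta(0)-\theta(s)=-\langle F,Js\rangle$, that is, $\tau=-\mathrm d\ell[s]$. Taking $v=s\neq0$ gives $|s|_\nu^2=\tau(1-\tau)$. This proves $0<\tau<1$ and the first part of (2.2).

If $\mathrm d\ell[v]=1$, the Cauchy-Schwarz inequality gives $1-\tau\le|s|_\nu|v|_\nu$. Therefore,

$$
\sqrt\nu\,\|s\|\le|s|_\nu=\frac{\tau(1-\tau)}{|s|_\nu}\le\tau|v|_\nu\le\tau\sqrt{\nu/\mu}\;|v|_\mu ,
$$

which is the second part of (2.2). Lastly, $\rho_k\ge\eta$ means $f(x_{k+1})\le(1-\eta\tau_k)f(x_k)$, and (2.3) follows. ∎

Since $\tau_k<1$, every step that reduces $f$ to at most $(1-\eta)f(x_k)$ is accepted. We also record two elementary properties of the update.

**Lemma 2.**

(a) *At least $\frac12(K-\log_\beta(\mu_K/\mu))$ of the first $K$ iterations are successful.*

(b) *Suppose that $f(R_x(s))\le f(x)+\langle\operatorname{grad}f(x),s\rangle+\frac\Lambda2\|s\|^2$ whenever $f(x)\le f(x_0)$ and $\|s\|\le1/(2\sqrt\mu)$. Then every iteration with $\lambda_k\ge\Lambda$ is successful, and $\lambda_k\le\bar\lambda:=\max\{\lambda_0,\beta\Lambda\}$ for all $k$.*

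*Proof.* After $S$ successes and $K-S$ failures, $\mu_K\ge\mu\beta^{K-2S}$. This gives (a). If $\lambda_k\ge\Lambda$, then $f(R_{x_k}(s_k))\le\frac12\theta^k(s_k)$, so $\rho_k\ge1$. A success never increases $\lambda_k$, and a failure multiplies it by $\beta$. This gives (b). ∎

### 2.3 Summation of the steps

The next lemma bounds the discrete length by the size of the set of nearly critical values of $\ell$, a quantity studied by Yomdin [28]. It needs no information about $F$ between two iterates, which is why no Lipschitz constant appears.

**Lemma 3.** *Let $\mathcal K\subset\mathcal S$ be finite. Suppose that, for every $y>0$, a union $E_y$ of at most $N_0$ intervals contains $\ell(x_k)$ for all $k\in\mathcal K$ with $h(x_k)>y$. Then, for every $Y\in(0,\infty]$,*

$$
\sqrt\mu\sum_{k\in\mathcal K}\|s_k\|\le\frac2\eta\int_0^Y|E_y|\,dy+2N_0+\frac{\#\mathcal K}{Y}.
$$

*Proof.* Let $y_k:=\min\{h(x_k),\tau_k^{-1/2}\}$. By (2.2), $\sqrt\mu\|s_k\|\le\tau_ky_k$. If $y_k>Y$, then $\tau_ky_k\le\sqrt{\tau_k}<1/Y$. Hence

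$$
\sqrt\mu\sum_{k\in\mathcal K}\|s_k\|\le\frac{\#\mathcal K}Y+\sum_{k\in\mathcal K}\tau_k\min\{y_k,Y\}
=\frac{\#\mathcal K}Y+\int_0^Y\sum_{k\in\mathcal K,\ y_k>y}\tau_k\;dy .
$$

Fix $y$ and a connected component $I$ of $E_y$. Let $k_1<\dots<k_j$ be the indices in $\mathcal K$ with $y_k>y$ and $\ell(x_k)\in I$. Since $\ell(x_k)$ is nonincreasing, (2.3) yields

$$
\tau_{k_1}+\dots+\tau_{k_{j-1}}\le\tfrac2\eta\big(\ell(x_{k_1})-\ell(x_{k_j})\big)\le\tfrac2\eta|I|.
$$

The last index satisfies $\tau_{k_j}\le\min\{1,y^{-2}\}$. Thus the integrand is at most $\frac2\eta|E_y|+N_0\min\{1,y^{-2}\}$. Integration completes the proof. ∎

## 3 Analysis on path length and speed

**Assumption 1.** $\mathcal M$ is a connected, smooth, semialgebraic, embedded submanifold of $\mathbb R^N$ of dimension $n\ge1$, with the induced metric. The components of $F$ are polynomials on $\mathbb R^N$ of degree at most $d$, where $d\ge1$.

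The manifold need not be closed or complete. In this section, $C$ denotes constants that depend only on $\mathcal M$, unless stated otherwise.

### 3.1 Logarithmic derivatives of algebraic functions

We first extend (F4) from polynomials to algebraic functions. The proof uses Graeffe's classical device of raising the roots to a high power.

**Lemma 4.** *Let $P(\sigma,w)$ be a nonzero real polynomial with $\deg_\sigma P\le a$ and $\deg_wP\le b$, where $a,b\ge1$. Let $T\subset\mathbb R$ be open, let $I$ be a bounded interval, and let $\sigma:T\to I$ be a $C^1$ function with $P(\sigma(t),e^{2t})=0$. Then, for every $Y>0$,*

$$
\int_T\min\{|\sigma'(t)|,Y\}\,dt\le8c_0\,ab\,Y\log\Big(e+\frac{|I|}Y\Big).
$$

*Proof.* We may assume that $P$ is squarefree and not divisible by $w$. If $P$ does not involve $w$, then $\sigma'=0$. So we may assume $\deg_wP=b$, with leading coefficient $p_b(\sigma)$.

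Outside a finite set $\Sigma\subset\mathbb R$, the roots $w_1(\sigma),\dots,w_b(\sigma)$ are simple, nonzero, analytic and semialgebraic. After enlarging $\Sigma$, we can label them on each interval of $\mathbb R\setminus\Sigma$ so that $|w_1|\ge\dots\ge|w_b|$, where each inequality is either strict throughout the interval or an identity. For $0\le j\le b$, put

$$W_j:=\log|p_bw_1\cdots w_j|.$$

Let $U_j$ be the union of the intervals on which $|w_j|>|w_{j+1}|$, with $U_0=U_b=\mathbb R\setminus\Sigma$.

Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $q_M:=p_b^M\,e_j(w_1^M,\dots,w_b^M)$. The second factor is symmetric and has degree at most $M$ in each root. It is therefore a polynomial of total degree at most $M$ in the coefficients of $P/p_b$. Hence $q_M$ is a real polynomial in $\sigma$ of degree at most $aM$.

On $U_j$, we can write
$$q_M=(p_bw_1\cdots w_j)^M\Big(1+\sum_\alpha\zeta_\alpha^M\Big)$$
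with finitely many analytic functions $\zeta_\alpha$ of modulus less than one. Thus $q_M'/(Mq_M)\to W_j'$ pointwise on $U_j$ as $M\to\infty$. By (F4) and Fatou's lemma, $|\{\sigma\in U_j:|W_j'|>\epsilon\}|\le c_0a/\epsilon$. It follows that

$$
\int_{I\cap U_j}\min\{1,Y|W_j'|\}\,d\sigma\le\int_0^1\min\Big\{|I|,\frac{c_0aY}\vartheta\Big\}d\vartheta\le2c_0aY\log\Big(e+\frac{|I|}Y\Big). \tag{3.1}
$$

By the change-of-variables formula, the integral in the statement equals

$$
\int_{I\setminus\Sigma}\ \sum_{t:\ \sigma(t)=s,\ \sigma'(t)\ne0}\min\Big\{1,\frac Y{|\sigma'(t)|}\Big\}\,ds .
$$

For each $t$ in the sum, $e^{2t}=w_l(s)$ for some $l$, and $2/\sigma'(t)=(\log|w_l|)'(s)$. Let $w_{i+1},\dots,w_j$ be the roots with the same modulus as $w_l$. Then $s\in U_i\cap U_j$, and $(j-i)\log|w_l|=W_j-W_i$ near $s$. Hence

$$1/|\sigma'(t)|\le|W_i'(s)|+|W_j'(s)|.$$

Different values of $t$ give different moduli, so each index occurs at most twice. The integral is therefore at most $2(b+1)\le4b$ times the right-hand side of (3.1). ∎

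### 3.2 A valley line of low degree

Let $V\subset\mathbb C^N$ be the Zariski closure of $\mathcal M$. Smooth semialgebraic manifolds are analytic, and $\mathcal M$ is connected, so $V$ is irreducible of dimension $n$.

Choose $N-n$ real polynomials that vanish on $V$ and whose Jacobian has a maximal minor $\chi_1\not\equiv0$ on $V$. Cramer's rule gives an $N\times n$ matrix $X$ of real polynomials that has rank $n$ wherever $\chi_1\ne0$, and whose columns span $T_x\mathcal M$ at such points of $\mathcal M$. If $N=n$, take $X=I$ and $\chi_1=1$.

The frontier $\overline{\mathcal M}\setminus\mathcal M$ has dimension less than $n$, so some real polynomial $\chi_2$ vanishes on it but not on all of $V$. Put $\chi:=\chi_1\chi_2$. The set $\{\chi\ne0\}$ is dense in $\mathcal M$, and all these objects depend only on $\mathcal M$.

Now let $DF$ be the Jacobian of $F$ on $\mathbb R^N$, and define

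$$
\phi:=F^TF,\qquad A:=DF\cdot X,\qquad g:=A^TF,\qquad G:=\mu\phi^2X^TX+\phi A^TA-gg^T .
$$

Their entries are polynomials of degree at most $Cd$. At points of $\mathcal M$ with $\chi\phi\ne0$, the columns of $X$ form a basis in which $\mathrm d\ell$ is $g/\phi$ and $\langle\cdot,\cdot\rangle_\mu$ is $G/\phi^2$. At these points, $\det G>0$ and

$$
h^{-2}=q:=\frac{g^T\operatorname{adj}(G)\,g}{\det G}. \tag{3.2}
$$

Fix a ball $B\subset\mathbb R^N$ with center $z$ and radius $r$. Let $\Omega:=\{x\in\mathcal M\cap B:\chi\phi\ne0\}$ and

$$
H(t):=\sup\{h(x):x\in\Omega,\ \ell(x)=t\},
$$

with $H=0$ outside $\ell(\Omega)$.

**Lemma 5.** *Under Assumption 1, for every $Y\ge1$,*

$$
\int_{\mathbb R}H\,dt\le C\big(d^{n-1}r\sqrt\mu+d^n\big),\qquad
\int_{\mathbb R}\min\{H,Y\}\,dt\le Cd^{2n-1}\,Y\log\Big(e+\frac{r\sqrt\mu}Y\Big).
$$

*Proof.* For $\epsilon>0$ and $c\in\mathbb C^N$, consider the rational functions

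$$
\psi:=\frac1{\chi^2}+\frac1{r^2-(x-z)^T(x-z)},\qquad Q:=q+\epsilon\psi+c^T(x-z).
$$

*Step 1: an algebraic curve.* Let $V^\circ$ be the Zariski open subset of $V$ on which $\phi$, the vector $g$, and all denominators of $Q$ are nonzero. Let

$$
\Gamma:=\{x\in V^\circ: X^T\nabla Q\in\mathbb C\,g\}.
$$

For fixed $x\in V^\circ$, this condition restricts $c$ to an affine subspace of codimension $n-1$. The admissible pairs $(x,c)$ thus form a set of dimension at most $N+1$. Hence $\dim\Gamma\le1$ for all $c$ outside a proper algebraic set. We fix such a $c$ that is real and has $\|c\|\le\epsilon$.

Clearing denominators in the $2\times2$ minors of $(X^T\nabla Q,\ g)$ gives $\Gamma=V^\circ\cap Z$, where $Z$ is defined by polynomials of degree at most $Cd$. Let $\Gamma_1$ be the union of the one-dimensional components of the Zariski closure of $\Gamma$. They are components of $V\cap Z$.

Let $Z'\supset Z$ be the zero set of $n-1$ generic linear combinations of the polynomials defining $Z$. Then $(V\cap Z')\setminus Z$ has dimension at most one, so the components of $\Gamma_1$ are also components of $V\cap Z'$. By (F2),

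$$
\Delta:=\deg\Gamma_1\le Cd^{n-1}.
$$

*Step 2: the valley line.* Let $t\in\ell(\Omega)$. On $\Omega\cap\{\ell=t\}$, the sublevel sets of $\psi$ are compact, $q$ is nonnegative, and $|c^T(x-z)|\le\epsilon r$. Hence $Q$ has a minimizer $\gamma(t)$ on this set. We choose it as a semialgebraic function of $e^{2t}$.

The map $\gamma$ is injective, and it is $C^1$ on an open set $T$ obtained from $\ell(\Omega)$ by deleting finitely many points. Differentiating $\ell(\gamma(t))=t$ gives $\mathrm d\ell[\gamma']=1$. In particular $g(\gamma(t))\ne0$, and the Lagrange condition gives $\gamma(t)\in\Gamma$. After deleting finitely many more points, $\gamma(T)\subset\Gamma_1$. The definition of $h$ gives

$$
h(\gamma(t))\le|\gamma'(t)|_\mu\le\sum_{i=1}^N\sqrt\mu\,|\gamma_i'(t)|+\|(u\circ\gamma)'(t)\|. \tag{3.3}
$$

*Step 3: estimates along the valley line.* For all but finitely many $s$, the hyperplane $\{x_i=s\}$ meets $\Gamma_1$ in at most $\Delta$ points. Also, $F$ does not vanish identically on any component of $\Gamma_1$. By (F2), the polynomial $\xi^TF$ therefore has at most $d\Delta$ zeros on $\Gamma_1$ for almost every real unit vector $\xi$. Using (F3), we obtain

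$$
\int_T|\gamma_i'|\,dt\le2r\Delta,\qquad\int_T\|(u\circ\gamma)'\|\,dt\le\pi d\Delta. \tag{3.4}
$$

Next, take a component of $\Gamma_1$ of degree $\Delta'$ on which $\phi$ is not constant. The Zariski closure of its image under $x\mapsto(\sigma,w)=(\sqrt\mu\,x_i,\phi(x))$ is an irreducible plane curve. By (F2), this curve meets a generic line $\{\sigma=\text{const}\}$ in at most $\Delta'$ points, and a generic line $\{w=\text{const}\}$ in at most $2d\Delta'$ points. Its equation thus has degree at most $\Delta'$ in $w$ and at most $2d\Delta'$ in $\sigma$.

Multiply these equations, and take a nonzero real or imaginary part of the product. We obtain a real polynomial $P$ with $\deg_\sigma P\le2d\Delta$ and $\deg_wP\le\Delta$, such that $P(\sqrt\mu\,\gamma_i(t),e^{2t})=0$ for all but finitely many $t\in T$. Lemma 4 gives

$$
\int_T\min\{\sqrt\mu\,|\gamma_i'|,Y\}\,dt\le16c_0\,d\Delta^2\,Y\log\Big(e+\frac{2r\sqrt\mu}Y\Big). \tag{3.5}
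$$

By (3.3)–(3.5), both assertions hold with $h\circ\gamma$ in place of $H$, with constants independent of $\epsilon$.

*Step 4: the limit.* For every $x\in\Omega$ with $\ell(x)=t$, minimality gives
$$q(\gamma(t))\le q(x)+\epsilon\psi(x)+2\epsilon r.$$
Let $\epsilon\to0$ along a sequence. By (3.2), $\liminf h(\gamma(t))\ge H(t)$. Fatou's lemma completes the proof. ∎

### 3.3 The two upper bounds

**Lemma 6.** *Let Assumption 1 hold, and let $\mathcal K\subset\mathcal S$ be finite with $x_k\in B$ for all $k\in\mathcal K$. Then, for every $Y\in(0,\infty]$,*

$$
\sqrt\mu\sum_{k\in\mathcal K}\|s_k\|\le\frac2\eta\int_{\mathbb R}\min\{H,Y\}\,dt+Cd^n+\frac{\#\mathcal K}Y.
$$

*Proof.* By (3.2), the set $\Omega_y:=\{x\in\Omega:h(x)>y\}$ is described on $V\cap\mathbb R^N$ by sign conditions on at most $C$ polynomials of degree at most $Cd$. By (F1), it has at most $Cd^n$ components. Hence $\ell(\Omega_y)=\{H>y\}$ is a union of at most $Cd^n$ intervals. So is its closure $E_y$, which has the same measure.

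Since $\{\chi\ne0\}$ is dense and $1/h$ is continuous, $E_y$ contains $\ell(x_k)$ whenever $k\in\mathcal K$ and $h(x_k)>y$. Apply Lemma 3, noting that $\int_0^Y|E_y|\,dy=\int\min\{H,Y\}\,dt$. ∎

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $\mathcal M$, such that every run of Algorithm 1 and every ball $B$ of radius $r$ satisfy*

$$
L(B)\le\frac C\eta\Big(d^{n-1}r+\frac{d^n}{\sqrt\mu}\Big).
$$

*Proof.* Apply Lemma 6 with $Y=\infty$ to every finite set of successful iterations that start in $B$, and use Lemma 5. ∎

Theorem 1 holds for any retraction. For the speed bound, we need to know where the iterates are.

**Assumption 2.** There is $\kappa\ge1$ such that $\|R_x(s)-x\|\le\kappa\|s\|$ wherever $R$ is defined.

The exponential map satisfies this with $\kappa=1$, and the nearest-point retraction with $\kappa=2$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $\mathcal M$, $\eta$ and $\kappa$, such that every run of Algorithm 1 satisfies*

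$$
L_K\le C\,d^{\,n-1/2}\sqrt{\frac{K\log(2d)}\mu}\qquad\text{for all }K\ge1.
$$

*Proof.* Assume $L_K>0$. The points $x_0,\dots,x_K$ lie in the ball with center $x_0$ and radius $2\kappa L_K$. For $Y\ge1$, put $\zeta:=\sqrt\mu L_K/Y$. Lemmas 5 and 6 give

$$
\zeta\le D\log(e+\zeta)+K/Y^2,\qquad D:=Cd^{2n-1}\ge2.
$$

The inequality $\log w\le w-1$ with $w=(e+\zeta)/(2D)$ yields $D\log(e+\zeta)\le D\log(2D)+\zeta/2$. With $D':=2D\log(2D)$, we conclude that

$$
\sqrt\mu\,L_K\le D'Y+2K/Y.
$$

If $K\ge D'$, the choice $Y=\sqrt{K/D'}$ gives $\sqrt\mu L_K\le3\sqrt{D'K}$. If $K<D'$, then (2.2) gives $\sqrt\mu L_K\le K/2\le\sqrt{D'K}$. Since $D'\le Cd^{2n-1}\log(2d)$, the proof is complete. ∎

**Remark 1.** Lemma 1 alone gives $L_K^2\le K\log(f(x_0)/f(x_K))/(\eta\mu)$. Theorem 2 removes the logarithm of the residuals, which is unbounded both in $K$ and over the data. This is impossible for general analytic maps. For $F(x)=e^{-x}$ on $\mathbb R$ and $\mu=1$, all iterations are successful and $x_k=x_0+k/2$.

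## 4 Analysis on sharpness

In this section, $\mathcal M=\mathbb R^n$, and the parameters $\eta$, $\beta$ and $\mu$ are arbitrary.

### 4.1 Path length

The second example below is modeled on Nesterov's Chebyshev-Rosenbrock function [17].

**Theorem 3.** *There is $c_n>0$, depending only on $n$, with the following property. For every $d\ge\max\{4n,12\}$ and every ball $B$ of radius $r$, there are a polynomial map of degree at most $d$ and a starting point for which*

$$
L(B)\ge c_n\Big(d^{n-1}r+\frac{d^n}{\sqrt\mu}\Big).
$$

*Proof.* Let $B$ be centered at the origin. It suffices to attain each term separately.

*The term $d^n/\sqrt\mu$.* Take $m=1$. If $\mu_k=\mu$, the step is $-w/(\|w\|^2+\mu)$, where $w=\nabla F/F$. A suitable gradient therefore produces any prescribed step of norm at most $1/(2\sqrt\mu)$.

Let $j:=2\lfloor d/(4n)\rfloor\ge d/(4n)$. Form a product grid with $j$ distinct nodes on each axis. All nodes are close to $0$, except that half of those on the first axis are close to $1/(4\sqrt\mu)$. The grid consists of two clusters of $j^n/2$ points. We make them so small that the first lies in $B$, and all distances between the two lie in $[1/(5\sqrt\mu),1/(2\sqrt\mu)]$.

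List the points as $x_0,x_1,\dots$, starting in the first cluster and alternating between the clusters. Prescribe $F(x_k)=(1-\eta)^{k/2}$, and prescribe $\nabla F(x_k)$ so that the step from $x_k$ is $x_{k+1}-x_k$. Tensor-product Hermite interpolation gives such an $F$ of degree at most $n(2j-1)\le d$. Each of these steps multiplies $f$ by $1-\eta$, so it is accepted and $\mu_k$ stays equal to $\mu$. Hence $L(B)\ge j^n/(10\sqrt\mu)$.

*The term $d^{n-1}r$.* We may assume $r\sqrt\mu\ge15\sqrt n\,d$, since otherwise the first example suffices. In the coordinates $\xi:=3\sqrt n\,x/r$, every step then has norm at most $1/(10d)$ by (2.2). Let $T_d$ be the Chebyshev polynomial, and let

$$
F:=\big(\epsilon(\xi_1-1),\ \xi_2-T_d(\xi_1),\ \dots,\ \xi_n-T_d(\xi_{n-1})\big).
$$

Start at the point where $\xi_1=-1$ and the last $n-1$ residuals vanish. All iterates satisfy $\|F\|\le2\epsilon$.

This sublevel set is compact, and $J$ is invertible on it. By Lemma 2(b), $\lambda_k$ is bounded, and successes keep occurring until $F=0$. Since
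$$\theta^k(0)-\theta^k(s_k)\ge\frac{\|\operatorname{grad}f(x_k)\|^2}{\|J_k\|^2+\lambda_k},$$
each success reduces $f$ by a fixed factor. Thus $\xi_1\to1$. Up to the first iterate with $\xi_1\ge\frac12$, we have $|\xi_1|\le1$. For small $\epsilon$, these iterates satisfy $|\xi_i|\le2$ for all $i$, and so they lie in $B$.

Call a stretch of consecutive iterates an *$i$-crossing* if $\xi_i\le-\frac12$ at one end and $\xi_i\ge\frac12$ at the other. The interval $[-\frac12,\frac12]$ contains at least $\lfloor d/3\rfloor$ of the points $\cos(l\pi/d)$, at which $T_d=(-1)^l$. During an $i$-crossing, the first iterate that reaches or passes such a point has $\xi_i$ within $1/(10d)$ of it. Since $|T_d'|\le5d/4$ on $[-0.6,0.6]$, this iterate satisfies

$$(-1)^l\xi_{i+1}\ge\tfrac78-2\epsilon\ge\tfrac12.$$

Every $i$-crossing with $i<n$ therefore contains at least $\lfloor d/3\rfloor-1\ge d/6$ nonoverlapping $(i+1)$-crossings. The initial $1$-crossing thus contains at least $(d/6)^{n-1}$ nonoverlapping $n$-crossings. Hence $L(B)\ge(d/6)^{n-1}r/(3\sqrt n)$. ∎

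### 4.2 Speed

We need a long curve along which the logarithm of a polynomial falls steeply everywhere. We build it from rational functions whose poles form a geometric progression, a device familiar from Newman's approximation of $|x|$ [22].

**Lemma 7.** *For every integer $p\ge1$, there are polynomials $\varphi$ and $P=(P_1,\dots,P_{n-1})$ of degree at most $3p$, and a compact arc $\mathcal C\subset\{P=0\}$ of length at least $p^{n-1}/2$, with the following properties. On $\mathcal C$, the Jacobian $DP$ has rank $n-1$, $\varphi$ is positive, and $\log\varphi$ decreases at a rate of at least $p^n/3$ per unit length.*

*Proof.* For $b\ge1$, let

$$
Z_b(v):=\sum_{j=1}^p\operatorname{sech}\big(v+(2j-1)b\big).
$$

Then $0<Z_b\le p$ and $|(\log Z_b)'|\le1$. At the odd multiples of $b$ in $[-2pb,0]$, we have $Z_b\ge1$. At the even multiples, we have $Z_b\le4e^{-b}/(1-e^{-2b})\le e^{2-b}$.

Define $a_n:=1$, $b_i:=pa_{i+1}+2$ and $a_i:=2pb_i$ for $i=n-1,\dots,1$. Let $v_1$ decrease from $0$ to $-a_1$, and put

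$$
v_{i+1}:=\tfrac1p\log Z_{b_i}(v_i),\qquad\xi_i:=e^{v_i}.
$$

Whenever $v_i$ traverses $[-a_i,0]$, the variable $v_{i+1}$ traverses $[-a_{i+1},0]$ at least $2p$ times. Hence $\xi_n$ has total variation at least $(1-e^{-1})(2p)^{n-1}\ge p^{n-1}/2$.

We can write $Z_{b_i}(v_i)=A_i(\xi_i)/B_i(\xi_i)$ with polynomials of degree at most $2p$ and $B_i>0$. The arc thus satisfies
$$P_i:=B_i(\xi_i)\,\xi_{i+1}^p-A_i(\xi_i)=0.$$
Since $\partial P_i/\partial\xi_{i+1}>0$ on the arc, $DP$ has rank $n-1$.

Let $\varphi:=\xi_1^p$ and $t:=\log\varphi=pv_1$. Then $|dv_n/dt|\le p^{-n}$ and $\xi_n\le p^{1/p}\le2$, so $|d\xi_n/dt|\le2p^{-n}$. Finally, shrink the first $n-1$ coordinates by a common factor so small that $\|d\xi/dt\|\le3p^{-n}$. This changes neither the degrees nor the variation of $\xi_n$. ∎

**Theorem 4.** *For every $d\ge3$, there is $K_0=K_0(n,d)$ with the following property. For every $K\ge K_0$, there are a polynomial map of degree at most $d$ and a starting point for which*

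$$
L_K\ge\tfrac16\lfloor d/3\rfloor^{\,n-1/2}\sqrt{K/\mu}.
$$

*Proof.* Apply Lemma 7 with $p=\lfloor d/3\rfloor$, and let $l$ be the length of $\mathcal C$. For large $M$, let $\Phi:=(\varphi,MP)$.

*Step 1: a continuous trajectory.* From the initial point of $\mathcal C$, follow the flow

$$
\dot\xi=-\nabla\log\|\Phi\|=-\frac{\varphi\nabla\varphi+M^2DP^TP}{\varphi^2+M^2\|P\|^2}. \tag{4.1}
$$

Work in a thin tube around a slightly longer arc. There, $\|DP^TP\|$, $\|P\|$ and the distance to the arc are comparable. By (4.1), $\|P\|$ decreases whenever $M^2\|DP^TP\|>\|\varphi\nabla\varphi\|$. Hence $\|P\|=O(M^{-2})$ along the trajectory.

Let $\varsigma$ be the arc-length coordinate of the nearest point on the arc, with $\varsigma=0$ at the start. On the arc, $\|\nabla\varsigma\|=1$ and $DP\,\nabla\varsigma=0$. Along the trajectory, we therefore have $M^2\langle DP\,\nabla\varsigma,P\rangle=O(M^{-2})$ and $M^2\|P\|^2=O(M^{-2})$. Thus

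$$
\dot\varsigma\ge p^n/3-O(M^{-2}),\qquad\|\nabla\varsigma\|=1+O(M^{-2}).
$$

Fix a large $M$. The trajectory then reaches $\varsigma=l$ at a time $T\le4l/p^n$, and its length $l'$ is at least $l/2$. Consequently,

$$
l'^2/T\ge lp^n/16\ge p^{2n-1}/32. \tag{4.2}
$$

*Step 2: the iterates.* Let $F(x):=\Phi(x/\alpha)$ with $\alpha:=\sqrt{K/(\mu T)}$. In the coordinates $\xi=x/\alpha$, Algorithm 1 acts on $\Phi$, with $\mu$ replaced by $\mu\alpha^2=K/T$. On a compact neighborhood of the trajectory, $\Phi$ and $\nabla\log\|\Phi\|$ do not vanish. Uniformly on it, an iteration with $\mu_k=\mu$ has the step

$$
-\tfrac TK\nabla\log\|\Phi\|+O(K^{-2})
$$

and the ratio $\rho_k=2+O(K^{-1})$.

For large $K$, the first $K$ iterations are therefore successful, and they form a convergent Euler scheme for (4.1) on $[0,T]$. Hence $L_K/\alpha\to l'$ as $K\to\infty$. The claim follows from (4.2), since $32<36$. ∎

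### 4.3 Choice of the damping parameter

Other damping rules, in particular multiples of $\|F(x_k)\|$, are also in use [13, 21]. The next theorem identifies those that share Theorem 1.

**Theorem 5.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $\omega_*:=\inf_{t>0}\omega(t)/t^2$. Run Algorithm 1 with $\lambda_k=\mu_k\,\omega(\|F(x_k)\|)$.*

(a) *If $\omega_*>0$, then Theorems 1 and 2 hold with $\mu\omega_*$ in place of $\mu$.*

(b) *If $\omega_*=0$, then for every $K$ there are a quadratic map $F:\mathbb R^2\to\mathbb R^2$ and a starting point such that $L(B)\ge K$, where $B$ is the disc of radius $2$ around the origin.*

*Proof.* The proofs of Theorems 1 and 2 use the damping only through the inequality $\lambda_k\ge\mu\|F(x_k)\|^2$. This gives (a).

For (b), let $\Phi(a,b):=(a+a^2,\ \epsilon(b^2+3))$. Start Newton's method at $z_0=(a_0,1)$, where $0<a_0<\frac12$ and $(a_0+a_0^2)^2<1-\eta$. Its iterates $z_k=(a_k,b_k)$ do not depend on $\epsilon$, and they satisfy

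$$
b_k=(-1)^k,\qquad a_{k+1}=\frac{a_k^2}{1+2a_k},\qquad0<\Phi_1(z_{k+1})\le\Phi_1(z_k)^2.
$$

For small $\epsilon$, we thus have $\|\Phi(z_{k+1})\|^2<(1-\eta)\|\Phi(z_k)\|^2$ for all $k<K$.

The Jacobian is invertible at these points. By continuity, there is $\lambda^*>0$ such that any $K$ consecutive LM steps for $\Phi$ from $z_0$, with damping in $(0,\lambda^*]$, stay in $B$, have norm at least $1$, and satisfy the same strict inequalities.

Choose $t$ with $\mu\|\Phi(z_0)\|^2\omega(t)/t^2\le\lambda^*$, and let $F:=c\,\Phi$ with $c:=t/\|\Phi(z_0)\|$. A step for $F$ with damping $\lambda_k$ is a step for $\Phi$ with damping $\lambda_k/c^2$. As long as no failure has occurred, $\lambda_k/c^2\le\mu\,\omega(t)/c^2\le\lambda^*$. By induction, the first $K$ iterations are successful, and $L(B)\ge K$. ∎

## 5 Applications

### 5.1 Iteration complexity on compact manifolds

**Corollary 1.** *Let Assumption 1 hold with $\mathcal M$ compact. There is a constant $C$, depending only on $\mathcal M$, such that if $\|s_k\|>\epsilon$ for $k=0,\dots,K$, then*

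$$
K\le\frac{Cd^n(1+\mu^{-1/2})}{\eta\,\epsilon}+\log_\beta\frac1{4\mu\epsilon^2}.
$$

*Proof.* Let $B$ be a ball containing $\mathcal M$. At most $L(B)/\epsilon$ of the first $K$ iterations are successful. By (2.2), $\mu_K\le1/(4\epsilon^2)$. Apply Lemma 2(a) and Theorem 1. ∎

For a smooth retraction on a compact manifold, Lemma 2(b) applies. Then (2.1) gives
$$\|\operatorname{grad}f(x_k)\|\le\big(\max_{\mathcal M}\|J\|^2+\bar\lambda\big)\|s_k\|.$$
An $\epsilon$-stationary point is therefore found in $O(1/\epsilon)$ iterations. For this class of problems, this improves the dependence $\epsilon^{-3}\log\epsilon^{-1}$ in [2], at the price of a constant that depends on the dimension.

### 5.2 CP decomposition and low-rank matrix completion

Both test problems of [2] satisfy Assumption 1 with $d=1$. In matrix completion, $\mathcal M$ is the manifold of matrices of a fixed rank, smaller than the full rank. The truncated singular value decomposition (SVD) satisfies Assumption 2 with $\kappa=2$.

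In CP decomposition, $\mathcal M$ is a product of manifolds of rank-one tensors of order $o$. The sequentially truncated higher-order SVD is within a factor $\sqrt o$ of the best approximation [26], so $\kappa=1+\sqrt o$. Theorem 2 gives the following result.

**Corollary 2.** *In both problems, $\|x_k-x_0\|\le C\sqrt{k/\mu}$ for all $k$. The constant $C$ depends only on the format, the rank and $\eta$, and not on the data or the sampling pattern.*

Thus, on every instance, the method needs at least $\mu D^2/C^2$ iterations to reach a point at distance $D$ from the start. In particular, diverging rank-one terms in a CP decomposition grow at most like $\sqrt k$.

This growth does occur. Consider the rank-one completion of $\begin{pmatrix}0&1\\1&*\end{pmatrix}$, a standard example in which the infimum is not attained [14]. Here

$$
x=\begin{pmatrix}a&b\\c&w\end{pmatrix},\qquad aw=bc,\qquad F(x)=(a,\ b-1,\ c-1).
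$$

**Proposition 1.** *If $\|F(x_0)\|\le\frac18$, then Algorithm 1 with the truncated SVD satisfies $\|x_k\|=\Theta(\sqrt k)$ and $f(x_k)=\Theta(1/k)$.*

*Proof.* Let $x$ be an iterate, $s$ its step, and $\varrho:=\|F(x)\|\le\frac18$. Then $b,c\in[\frac12,\frac32]$ and $0<|a|\le\varrho$. Hence

$$
\|x\|\ge|w|\ge1/(4\varrho)\ge2. \tag{5.1}
$$

We first bound $\mu_k$. Suppose $\mu_k\ge9$, so that $\|s\|\le\frac16$. Since $s$ is tangent, $|\det(x+s)|=|\det s|\le\|s\|^2/2$. The largest singular value of $x+s$ is at least $\|x\|/2$. The truncation therefore moves $x+s$ by at most $\|s\|^2/\|x\|\le4\varrho\|s\|^2$. Using $\|F+Js\|\le\varrho$, we get

$$
\|F(R_x(s))\|^2\le\|F+Js\|^2+9\varrho^2\|s\|^2\le\theta^k(s).
$$

The iteration is thus successful. It follows that $\mu_k\le\bar\mu:=\max\{\mu,9\beta\}$ for all $k$.

Next, put $\zeta:=a^2/\varrho^2$ and $\iota:=(1-b)/b+(1-c)/c$, so that $|\iota|\le2\sqrt2\,\varrho$. The matrix

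$$
v:=\begin{pmatrix}a(\iota-\zeta)&1-b\\1-c&w\zeta\end{pmatrix}
$$

is tangent at $x$. It satisfies $\|Jv\|\le2\varrho$, $\|v\|\le3/\varrho$ and

$$
\langle F,Jv\rangle=-\varrho^2(1-\zeta+\zeta^2)+a^2\iota\le-\varrho^2/3.
$$

In particular, the algorithm never stops. Minimizing $\theta^k$ along $v$ gives

$$
\tau_k\ge\frac{\langle F,Jv\rangle^2}{\varrho^2(\|Jv\|^2+\lambda_k\|v\|^2)}\ge c'\varrho^2,\qquad c':=\frac1{9(1+9\bar\mu)}.
$$

Each success therefore increases $\|F\|^{-2}$ by at least $\eta c'$. By Lemma 2(a), $\|F(x_k)\|=O(k^{-1/2})$. Corollary 2 gives $\|x_k\|=O(\sqrt k)$. Together with (5.1), these two upper bounds imply the matching lower bounds. ∎

## 6 Conclusion

We showed that, on polynomial least-squares problems, the length and the speed of the RLM path are bounded independently of the data. In fixed dimension, the worst-case length in a ball has the exact order $d^{n-1}r+d^n/\sqrt{\mu_{\min}}$. For large $K$, the worst-case length after $K$ iterations is $d^{n-1/2}\sqrt{K/\mu_{\min}}$, up to a factor $\sqrt{\log(2d)}$.

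We do not know whether this factor can be removed. We have also not tracked how the constants depend on the manifold. For the applications, it would be useful to know whether the constant in Corollary 2 is polynomial in the format.
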